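# The Worst-Case Complexity of Front Descent Methods Is Ackermannian

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case iteration complexity of the monotone and nonmonotone Front Descent methods under the assumptions customary for single-point methods: Lipschitz gradients and an initial optimality gap of at most $\Delta$. Suppose that the Lipschitz constant exceeds a threshold fixed by the line search parameters. With $m$ objectives, the worst-case number of iterations needed to make the list $\varepsilon$-stationary then lies between $A_{m+1}(\underline c\,\Delta/\varepsilon)$ and $A_{m+1}(\bar c\,\Delta/\varepsilon)$, where $A_r$ is the $r$-th Ackermann function. This is a tower of exponentials for two objectives, and it has no primitive recursive bound in $m$. The lower bound holds with two variables, on a bounded box, and for every memory length. Ackermannian lower bounds also hold for convex objectives, and when exploration steps must pass an Armijo test. A slowly rising ceiling on the objective values restores polynomial complexity.

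**Keywords:** Multi-objective optimization · Front Descent · Nonmonotone line search · Worst-case complexity · Dickson's lemma

**MSC (2020):** 90C29 · 90C30 · 90C60

## 1 Introduction

We study algorithms for the problem
$$\min_{x\in\Omega}F(x)=(f_1(x),\dots,f_m(x))^\top, \tag{1}$$
where $m\ge2$, the set $\Omega\subseteq\mathbb R^n$ is a closed and possibly unbounded box, and each $f_j$ is bounded below and has an $L$-Lipschitz gradient.

Single-point descent methods for (1) decrease all objectives at every step [7, 9]. If the starting values are within $\Delta$ of the infima, steepest descent brings the stationarity measure $\theta$ above $-\varepsilon$ in $O(\Delta/\varepsilon)$ iterations [8]. Here $|\theta|$ plays the role of a squared gradient norm. Front Descent methods [2, 12, 13] instead update a list of points in order to approximate the Pareto front. They alternate common descent steps with exploration steps, which may increase some objectives. Mansueto [15] has extended them with nonmonotone line searches in the spirit of [10].

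Complexity results for list-based methods use the hypervolume as a potential. Lapucci, Mansueto and Pucci [13] prove that monotone Front Descent makes its whole list $\varepsilon$-stationary in $O(\varepsilon^{-m})$ iterations. Bounds of the same type are known for derivative-free methods [4, 14] and for high-order methods [3]. These arguments need an *upper* bound on the objectives over the region that the list can visit: see the compactness hypothesis of [13], [4, Assumption 3.2] and [3, Assumption 1]. That bound enters the constants, and it is not controlled by $L$ and $\Delta$. The cost of allowing objectives to increase, measured by the data of the single-point theory, has therefore remained unknown.

We determine this cost. Writing $g^{(t)}$ for the $t$-fold iterate of $g$, define on $\mathbb N=\{0,1,\dots\}$
$$A_1(t)=2t,\qquad A_{r+1}(t)=A_r^{(t)}(1).$$
Thus $A_2(t)=2^t$, and $A_3(t)$ is a tower of $t$ twos. Each $A_r$ is increasing and satisfies $A_r(t)\ge2t$, and $A_r(t)\ge 2^t$ for $r\ge2$. In the following summary, the lower bounds require the product of $L$ and the initial stepsize to exceed a constant.

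- The worst case lies between $A_{m+1}(\underline c\,\Delta/\varepsilon)$ and $A_{m+1}(\bar c\,\Delta/\varepsilon)$, both for the monotone and for the nonmonotone method (Theorems 1 and 2).
- For convex objectives and $m\ge3$, it is at least $A_{m-1}(\underline c\sqrt{\Delta/\varepsilon})$ (Theorem 3).
- An Armijo test on the exploration steps does not remove the phenomenon, while a ceiling that tends slowly to infinity does (Propositions 1 and 2).

The underlying combinatorics is that of Dickson's lemma [5], whose quantitative theory is developed in [6, 17]. Our Lemmas 2 and 4 are explicit versions of arguments from [6] and [16], and we claim no novelty for them. Fitting a function to prescribed iterates [1] and smoothing a maximum of affine functions [11] are also established techniques. The new step is to make Front Descent trace the extremal sequences. The difficulty is that the method branches at every point of its list, and any of the resulting points could dominate the slow ones. We know of no earlier bound of this order for a descent method on smooth problems.

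Section 2 recalls the algorithm. Sections 3 and 4 prove the matching bounds, Section 5 treats convex problems, and Section 6 examines the two safeguards. Section 7 concludes. The combinatorial lemmas are proved in the appendix.

## 2 The Front Descent Methods

Inequalities between vectors are componentwise. A point $x$ *covers* $x'$ if $F(x)\le F(x')$, and it *dominates* $x'$ if in addition $F(x)\neq F(x')$. A set covers another set if each point of the second is covered by a point of the first. We write $\operatorname{nd}(X)$ for the points of $X$ that no point of $X$ dominates.

For a nonempty $I\subseteq\{1,\dots,m\}$, let $\theta^I(x)$ and $v^I(x)$ be the optimal value and the solution of
$$\min_{d:\;x+d\in\Omega}\ \max_{j\in I}\nabla f_j(x)^\top d+\tfrac12\|d\|^2 .$$
We omit the superscript when $I=\{1,\dots,m\}$, and we put $D(x)=\max_j\nabla f_j(x)^\top v(x)$. If $\Omega=\mathbb R^n$, duality gives [7]
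$$-v^I(x)=\operatorname{argmin}\big\{\|g\|: g\in\operatorname{conv}\{\nabla f_j(x):j\in I\}\big\},\qquad \theta^I(x)=-\tfrac12\|v^I(x)\|^2. \tag{2}$$
As in [13, 15], the stationarity of a finite set is measured by $\Theta(X)=\min_{x\in X}\theta(x)$.

Algorithm 1 is the method `FPD_NMT` of [15]. To *insert* a point in a set means to add it and delete the points that it dominates. Each line search returns the largest acceptable $\alpha\in\{\alpha_0\delta^h:h\in\mathbb N\}$.

> **Algorithm 1.** The input is a finite nonempty set $X^0\subset\Omega$ of mutually nondominated points, together with $\alpha_0\in(0,1]$, $\delta,\gamma\in(0,1)$, $M\in\mathbb N$ and tolerances $\sigma_k\ge0$. Set $C^{-1}=\emptyset$ and $l(0)=0$. Iteration $k=0,1,\dots$ has three steps.
>
> 1. Let $\bar C^k=\operatorname{nd}(X^{l(k)}\cup C^{k-1})$. Form $C^k$ by adding to $\bar C^k$ the points of $X^k$ that cover no point of $\bar C^k$. Set $\hat X^k=C^k$.
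> 2. Go through the points $x\in X^k$, beginning with a minimizer of $\theta$. Unless a point of the current $\hat X^k$ dominates $x$, *process* $x$ as follows.
>    - *Refinement.* If $\theta(x)\ge-\sigma_k$, let $z=x$. Otherwise search for $z=x+\alpha v(x)$ such that $F(z)\le F(c)+\gamma\alpha D(x)\mathbf 1$ for some benchmark $c$. The benchmarks are the points of $\hat X^k$ covered by $x$, or $x$ itself if there are none. In both cases, insert $z$ in $\hat X^k$.
>    - *Exploration.* For each nonempty proper subset $I$ with $\theta^I(z)<0$, provided that $z$ is still in $\hat X^k$, search for a point $z+\alpha v^I(z)$ that no point of $\hat X^k$ covers, and insert it.
> 3. Among $\hat X^k$ and the sets $X^i$ with $\max\{0,k+1-M\}\le i\le k$, select a set $\bar X^k$ of least hypervolume. Let $X^{k+1}=\operatorname{nd}(\hat X^k\cup\bar X^k)$. Set $l(k+1)=i$ if $X^i$ was selected, and $l(k+1)=k+1$ if $\hat X^k$ was selected.

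The choice of the first point in step 2 and the definition of $l(k+1)$ implement Assumptions 1 and 2 of [15]. For $M=0$ we have $C^k=X^k$, and we recover the monotone method `FPD`. Our proofs hold for any selection rule in step 3, so the hypervolume will play no further role.

Let $H^k$ consist of $X^0$ and all points inserted before iteration $k$. Then $X^k\cup C^k\subseteq H^k$. Parts (a) and (b) of the next lemma are [15, Proposition 2, Corollary 1, Lemmas 2 and 3]. Parts (c) and (d) hold because a point is discarded only in favor of one that dominates it.

**Lemma 1.** *The following hold at every iteration $k$.*

*(a) All line searches terminate, and each of $X^k$, $C^k$ and $\hat X^k$ always consists of mutually nondominated points.*

*(b) $X^k$ covers $C^k$, and every point of $X^k$ covers some point of $C^k$.*

*(c) $C^k$ covers $C^{k-1}\cup X^{l(k)}$.*

*(d) A point that belongs to $\hat X^k$ at some moment is covered by $X^{k+1}$. It belongs to $X^{k+1}$ if no point of $H^{k+1}$ dominates it.*

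The quantity of interest is
$$K_\varepsilon=\inf\{k:\Theta(X^k)\ge-\varepsilon\}.$$

**Assumption 1.** Each $\nabla f_j$ is $L$-Lipschitz on $\Omega$, and $f_j^*=\inf_\Omega f_j$ is finite. For all $x\in X^0$ and all $j$,
$$f_j(x)-f_j^*\le\Delta,\qquad \|\nabla f_j(x)\|^2\le2L\Delta .$$
Moreover, $\sigma_k\le\varepsilon$ for all $k$.

When $\Omega=\mathbb R^n$, the gradient bound follows from the other conditions.

## 3 An Ackermannian Upper Bound

**Definition 1.** A sequence $u^0,\dots,u^T$ in $\mathbb N^d$ is *bad* if there are no indices $t<t'$ with $u^t\le u^{t'}$.

Dickson's lemma states that there is no infinite bad sequence. Under a growth restriction it has the following quantitative form.

**Lemma 2.** *Let $m\ge2$ and $s\ge5$ be integers. If $u^0,\dots,u^T$ is a bad sequence in $\mathbb N^m$ with $\|u^t\|_\infty\le s2^{st}/(2m)$ for all $t$, then $s2^{s(T+1)}\le A_{m+1}(3s)$.*

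We next extract a bad sequence from a run of the algorithm. Put $F^*=(f_1^*,\dots,f_m^*)^\top$ and
$$\eta=\gamma\varepsilon\min\{\alpha_0,\ \delta(1-\gamma)/L\}.$$

**Lemma 3.** *Let Assumption 1 hold and let $T(M+1)\le K_\varepsilon$. There are points $c^t\in H^{t(M+1)}$, $t=1,\dots,T$, such that the vectors*
$$u^0=(\lfloor\Delta/\eta\rfloor+1)\mathbf 1,\qquad u^t=\big\lfloor (F(c^t)-F^*)/\eta\big\rfloor\quad(1\le t\le T)$$
*form a bad sequence.*

*Proof.* Let $k_t=t(M+1)$ and $i_t=l(k_t)-1$. Then $k_{t-1}\le i_t<k_t$. The first point $x$ examined at iteration $i_t$ has $\theta(x)<-\varepsilon\le-\sigma_{i_t}$. By Lemma 1(a,b), it is processed, and its benchmarks lie in $C^{i_t}$.

Since $\theta(x)\le0$, we have $\|v(x)\|^2\le-2D(x)$. Hence, for $\alpha\in[0,1]$,
$$F(x+\alpha v(x))\le F(x)+\alpha(1-L\alpha)D(x)\mathbf 1 .$$
Every trial step $\alpha\le(1-\gamma)/L$ is therefore acceptable. As $D(x)\le\theta(x)<-\varepsilon$, the refined point $z$ and its benchmark $c^t\in C^{i_t}$ satisfy $F(z)\le F(c^t)-\eta\mathbf 1$.

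By Lemma 1(d), the set $X^{i_t+1}=X^{l(k_t)}$ covers $z$. By Lemma 1(c), so does $C^k$ for every $k\ge k_t$. For $t'>t$, choose $c\in C^{i_{t'}}$ covering $z$. Since $c$ does not dominate $c^{t'}$, some $j$ satisfies
$$f_j(c^{t'})\le f_j(c)\le f_j(c^t)-\eta .$$
Thus $u^{t'}_j<u^t_j$. Likewise, $C^{i_t}$ covers $C^0=X^0$, so some $j$ satisfies $f_j(c^t)\le f_j^*+\Delta$. This gives $u^t_j<u^0_j$. ∎

**Theorem 1.** *Under Assumption 1, $K_\varepsilon\le A_{m+1}(3s)$, where*
$$s=\Big\lceil\max\Big\{5,\ \ 2m\Big(1+\frac{(1+2L)\Delta}{\eta}\Big),\ \ 4(M+1)\log_2(2+2L)\Big\}\Big\rceil .$$

*Proof.* Let $G(x)=\max_j\|\nabla f_j(x)\|$ and $W(x)=\max_j(f_j(x)-f_j^*)+G(x)^2$. From $\theta^I(x)\le0$ we get $\|v^I(x)\|\le2G(x)$. A step from $x$ thus increases each objective by at most $(2+2L)G(x)^2$, and it multiplies $G$ by at most $1+2L$. Consequently, it multiplies $W$ by at most $(2+2L)^2$. Every point of $H^k$ is at most $2k$ steps away from $X^0$, so
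$$W(x)\le(1+2L)\Delta\,(2+2L)^{4k}\qquad\text{for all }x\in H^k. \tag{3}$$
The sequence of Lemma 3 therefore satisfies the hypothesis of Lemma 2. In particular, $K_\varepsilon$ is finite. Taking $T=\lfloor K_\varepsilon/(M+1)\rfloor$, we obtain
$$K_\varepsilon<(M+1)(T+1)\le s2^{s(T+1)}\le A_{m+1}(3s).\qquad∎$$

## 4 A Matching Lower Bound

We need long bad sequences of three kinds. Note that a strictly lexicographically decreasing sequence is bad.

**Lemma 4.** *Let $d\ge2$ and $N\ge1$. Each of the following holds for some sequence $u^0,\dots,u^T$ in $\mathbb N^d$ with $u^0=(N,0,\dots,0)$.*

*(a) The sequence is strictly lexicographically decreasing, $u^t_j\le t$ for $j\ge2$, and $T\ge A_d(N)$.*

*(b) The sequence is strictly lexicographically decreasing, $u^t_j\le 2^t$ for $j\ge2$, and $T\ge A_{d+1}(N)$.*

*(c) The sequence is bad, each step subtracts $1$ from one entry and adds $2$ to another, and $T\ge A_{d-1}(N)-N$.*

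**Remark 1 (normalization).** It suffices to build examples with $\alpha_0=1$ and $\Omega=\mathbb R^n$. Suppose that such an example has Lipschitz constant $L_0$ and initial gap $\Delta_0$. Suppose also that $\Theta(X^k)\le-\theta_0$ for $k<K$ whenever all tolerances are at most $\theta_0/2$.

Given $\alpha_0$ and $\varepsilon$, let $b=\alpha_0\sqrt{2\varepsilon/\theta_0}$. Replace $F$ by $(b^2/\alpha_0)F(\cdot/b)$ and $X^0$ by $bX^0$. By (2), all trial points are multiplied by $b$, all line search tests are unchanged, and $\theta$ is multiplied by $2\varepsilon/\theta_0$. The new instance has Lipschitz constant $L_0/\alpha_0$, initial gap at most $2\varepsilon\Delta_0/\theta_0$, and $K_\varepsilon\ge K$.

By (3), the points $x$ and $x+v^I(x)$ with $x\in H^K$ lie in a ball that does not depend on the run. Restricting the problem to a bounded box that contains this ball changes none of these directions. The examples thus also satisfy the compactness hypothesis of [13, 15].

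The first example has two ingredients. Exploration steps jump along exponentially spaced stationary points $p_k$. When $p_k$ is processed for the second time, $p_{k+1}$ is already in the list, so the line search backtracks. It lands in an interval where the objective values encode the $k$-th term of a bad sequence, and where every newly arrived point is nonstationary.

**The construction.** Let $N\ge2$, and take the sequence of Lemma 4(b) with $d=m$. Put $\kappa=(1-\delta)/4$. Fix smooth functions $\varphi,\omega:\mathbb R\to[0,1]$, supported in $[-\kappa,\kappa]$, such that $\varphi$ equals $1$ exactly at $0$ and $\omega=1$ on $[-\kappa/2,\kappa/2]$. Set
$$B=3+4\|\varphi'\|_\infty+\|\omega'\|_\infty,\qquad R=12B^2/\delta .$$
Then fix a smooth function $\xi$, supported in $[-\kappa/2,\kappa/2]$, with
$$\xi(0)=0,\qquad \xi'(0)=-(R+1),\qquad |\xi'|\le R+1,\qquad|\xi|\le\tfrac14 .$$
All these objects depend only on $\delta$.

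Let $a_k=4\sqrt N R^k$ and $b_k=(1-\delta)a_k+\delta a_{k+1}$. For $0\le k\le T$, define
$$Z_k=[(1-\kappa)a_k,(1+\kappa)a_k],\qquad P_k=[(1-\kappa)b_k,(1+\kappa)b_k].$$
Since $\delta a_{k+1}\le b_k\le\frac{1+\delta}2a_{k+1}$, these intervals are disjoint and occur in the order $Z_0,P_0,Z_1,P_1,\dots$. Moreover,
$$\min P_k\ge\tfrac34\delta a_{k+1}>2a_k,\qquad \tfrac14a_k^2\ge2u^k_j+1\quad\text{for all }j. \tag{4}$$

Let $E(y)=y^2+a_0^2$ and $\tilde u^k_j=2u^k_j-1+2^{-k-1}$. Define
$$g_j(y)=\begin{cases}
E(y)-\varphi(y/b_k-1)\,\big(E(y)-2u^k_j\big), & y\in P_k,\\
E(y)-\varphi(y/a_k-1)\,\big(E(y)-\tilde u^k_j\big), & y\in Z_k,\ j<m,\\
E(y)+a_k^2\,\xi(y/a_k-1), & y\in Z_k,\ j=m,\\
E(y), &\text{otherwise.}
\end{cases}$$
Let $h(t)=t^2/2$ for $|t|\le1$ and $h(t)=|t|-1/2$ otherwise. The objectives on $\mathbb R^2$ are
$$f_j(y,w)=g_j(y)+h\big(w-\chi(y)\big),\qquad \chi(y)=\sum_{k=0}^T\omega(y/a_k-1).$$

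We have $E\ge a_k^2/4$ on $Z_k\cup P_k$, and $g_m\ge(\frac9{16}-\frac14)a_k^2$ on $Z_k$. Together with (4), this gives
$$F\ge2u^k\ \text{ if }y\in P_k;\qquad f_j\ge\tilde u^k_j\ \ (j<m)\ \text{ and }\ f_m\ge a_k^2/4\ \text{ if }y\in Z_k. \tag{5}$$
In particular, $f_j\ge-1$ everywhere.

On an interval with center $r$ we have $3r/4\le y\le5r/4$, and the factor multiplying $\varphi$ lies in $(0,3r^2]$. Each derivative of a cutoff contributes a factor $1/r$. Hence the gradients are Lipschitz, with a constant $L_0$ that depends only on $\delta$. The same estimates give
$$|\partial_yf_j(y,w)|\le(B-1)|y|, \tag{6}$$
apart from the additional term $a_k\xi'(y/a_k-1)$ in $\partial_yf_m$ on $Z_k$.

Finally, let $p_k=(a_k,1)$ and $q_k=(b_k,1)$. Then
$$F(p_k)=(\tilde u^k_1,\dots,\tilde u^k_{m-1},\,a_k^2+a_0^2)^\top,\qquad F(q_k)=2u^k+\tfrac12\mathbf 1,$$
and
$$\nabla f_j(p_k)=0\quad(j<m),\qquad -\nabla f_m(p_k)=p_{k+1}-p_k. \tag{7}$$

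**Lemma 5.** *Let $x=(y,w)$ and $0\le k\le T$.*

*(a) If $x$ covers $p_k$, then either $x=p_k$ or $y\in P_i$ for some $i>k$.*

*(b) If $x$ covers $q_k$, then $y\in P_i$ for some $i\ge k$.*

*Proof.* In both cases $f_1(x)\le2N+\frac12<a_0^2$, so $y\in Z_i\cup P_i$ for some $i$. By (5), we have $2u^i_j-1<2u^k_j+\frac12$, and hence $u^i_j\le u^k_j$, for every $j<m$. The lexicographic order therefore yields
$$i<k\quad\Longrightarrow\quad u^i_j=u^k_j\ \ (j<m)\quad\text{and}\quad u^i_m>u^k_m. \tag{8}$$

(a) If $y\in P_i$, then $2u^i_1\le\tilde u^k_1<2u^k_1$, so $i>k$. Now let $y\in Z_i$. If $i<k$, then (8) gives $f_1(x)\ge\tilde u^i_1>\tilde u^k_1$. If $i>k$, then $f_m(x)\ge a_i^2/4>2a_k^2\ge f_m(p_k)$. Hence $i=k$. The inequality $f_1(x)\le\tilde u^k_1$ then forces $y=a_k$ and $w=\chi(a_k)=1$.

(b) If $y\in Z_i$, then $f_m(x)\ge a_i^2/4\ge2u^k_m+1>f_m(q_k)$. Here we used (4), together with (8) when $i<k$. Hence $y\in P_i$, and (5) gives $u^i\le u^k$. Since the sequence is bad, $i\ge k$. ∎

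The next lemma controls all remaining branches of the algorithm. Let $S_i=[-2a_i,2a_i]\times[0,1]$.

**Lemma 6.** *Let $0\le i\le T$. Every point $x'=(y',w')$ inserted while a point of $S_i$ is processed belongs to $S_{i+1}$. If moreover $y'\in P_i$, then $\theta(x')\le-\delta^2/18$.*

*Proof.* For $w\in[0,1]$, all objectives have $\partial_wf_j=w-\chi(y)$. By (2), any step of size $\alpha$ replaces $w$ by $(1-\alpha)w+\alpha\chi(y)$, which again lies in $[0,1]$.

The refinement step has length at most $\|\nabla f_1\|\le(B-1)|y|+1$. The refined point $z=(y_z,w_z)$ thus satisfies $|y_z|\le3Ba_i<\min P_i$. This settles the case $x'=z$.

Consider an exploration step of size $\alpha$ from $z$. By (2) and (6),
$$|y'|\le B|y_z|+\alpha(R+1)a_i\le\tfrac14\delta a_{i+1}+\tfrac32\alpha a_{i+1}\le2a_{i+1}.$$
The term containing $\alpha$ comes from $\xi'$, and it is absent unless $\chi(y_z)=1$. If $y'\in P_i$, then (4) forces $\chi(y_z)=1$ and $\alpha\ge\delta/3$. Hence $w'\ge\delta/3$. Since $\chi=0$ on $P_i$, every objective has $\partial_wf_j(x')\ge\delta/3$, and (2) gives the claim. ∎

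We can now prove the lower bound.

**Theorem 2.** *There are $L_0,\underline c>0$, depending only on $\delta$, with the following property. Let $m\ge2$, $M\ge0$, $L\ge L_0/\alpha_0$ and $\Delta/\varepsilon\ge1/\underline c$. Some instance satisfying Assumption 1, with $n=2$, a bounded box and three starting points, has*
$$K_\varepsilon\ge A_{m+1}\big(\lfloor\underline c\,\Delta/\varepsilon\rfloor\big).$$
*This holds for any order in which the points and the subsets $I$ are examined.*

*Proof.* Take the objectives above and $X^0=\{q_0,p_1,p_2\}$. These points are mutually nondominated by Lemma 5. We show by induction that, for $0\le k\le T-2$,
$$H^k\subseteq S_{k+1}\cup\{p_{k+2}\},\qquad p_{k+1},p_{k+2}\in X^k,\qquad\Theta(X^k)\le-\delta^2/18. \tag{9}$$
This holds for $k=0$, because $\partial_wf_j(q_0)=1$ for all $j$. Assume (9) for some $k\le T-3$, and put $i=k+1$.

*The new points.* By Lemma 6, processing points of $S_i$ produces only points of $S_{i+1}$. Suppose that $p_{i+1}$ is processed. By (7), refinement leaves it unchanged, the only exploration uses $I=\{m\}$, and the first trial point is $p_{i+2}$. By Lemma 5(a) and (4), no point of $S_{i+1}$ covers $p_{i+2}$, so this trial point is accepted. In any case,
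$$H^{k+1}\subseteq S_{i+1}\cup\{p_{i+2}\}.$$
In particular, no point of $H^{k+1}$ has its first coordinate in an interval $P_t$ with $t>i$. By Lemma 5(a), none of $p_i,p_{i+1},p_{i+2}$ is dominated by a point of $H^{k+1}$. Thus $p_i$ and $p_{i+1}$ are indeed processed, and Lemma 1(d) gives $p_{i+1},p_{i+2}\in X^{k+1}$.

*Backtracking.* On $S_i$ we have $f_m\le6a_i^2<f_m(p_{i+1})$. Hence $p_{i+1}$ covers no point of $H^k$ other than itself. By Lemma 1(b) it belongs to $C^k$, and so it stays in $\hat X^k$ throughout the iteration.

When $p_i$ is processed, its first trial point $p_{i+1}$ is therefore rejected. Its second trial point is $q_i$, which is either accepted or already covered by $\hat X^k$. In both cases, some $x'\in X^{k+1}$ covers $q_i$.

By Lemma 5(b), the first coordinate of $x'$ lies in $P_i$. No point of $H^k\cup\{p_{i+2}\}$ has this property, so $x'$ was inserted while a point of $S_i$ was processed. Lemma 6 gives $\theta(x')\le-\delta^2/18$, which completes the induction.

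The list is thus nonstationary, by the margin in (9), for at least $T-1\ge A_{m+1}(N-1)$ iterations. The initial gap is at most $2a_2^2+2\le34R^4N$. Apply Remark 1 with $\theta_0=\delta^2/18$, $\underline c=\theta_0/(136R^4)$ and $N=\lfloor\underline c\,\Delta/\varepsilon\rfloor+1$. ∎

**Corollary 1.** *Under the conditions of Theorem 2, the supremum $\mathcal K_m$ of $K_\varepsilon$ over all instances satisfying Assumption 1 obeys*
$$A_{m+1}\big(\lfloor\underline c\,\Delta/\varepsilon\rfloor\big)\ \le\ \mathcal K_m\ \le\ A_{m+1}\big(\lceil\bar c\,(\Delta/\varepsilon+M)\rceil\big),$$
*where $\bar c$ depends only on $m,L,\alpha_0,\delta,\gamma$. If all other data are fixed and $\Delta/\varepsilon\ge3/\underline c$, no primitive recursive function of $m$ bounds $\mathcal K_m$.*

*Proof.* Combine Theorems 1 and 2. For the last claim, $L_0$ and $\underline c$ do not depend on $m$, and $m\mapsto A_{m+1}(3)$ eventually exceeds every primitive recursive function. ∎

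**Remark 2.** There is no conflict with the $O(\varepsilon^{-m})$ bound of [13]. As usual for lower bounds, the instance depends on $\varepsilon$. Theorem 2 shows that the hypervolume constant in [13] can be Ackermannian in the data of Assumption 1, and that no other analysis can avoid such a dependence.

## 5 The Convex Case

The previous objectives are nonconvex. We now give a convex example, at the price of a large dimension and two levels of the hierarchy. The method will visit the vertices of a simplex. The first objective sends each vertex to the next, and the other objectives encode a bad sequence.

In this section we assume that the subsets $I$ are examined in a fixed order that begins with a singleton, as happens when they are listed by cardinality or lexicographically. We number the objectives so that this singleton is $\{1\}$.

**The construction.** Let $m\ge3$ and $N\ge1$. Take the sequence of Lemma 4(a) with $d=m-1$, and index its entries by $j=2,\dots,m$. Set
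$$Q=m+\frac{4m+4}{1-\delta},\qquad R=4Q>64,\qquad r_t=NR^{t+1},\qquad\tau_t=\frac1{N(2Q)^{t+1}},$$
$$Y^t_2=Qu^t_2,\qquad Y^t_j=Q^{u^t_j}\quad(j\ge3).$$
Then $0\le Y^t_j\le NQ^{t+1}$.

The variables are $x=(y,q,w)\in\mathbb R\times\mathbb R^T\times\mathbb R$. Let $e_1,\dots,e_T$ be the unit vectors of $\mathbb R^T$, and let $e_0=0$. Define
$$p_t=\big((-1)^tr_t,\ r_te_t,\ 1\big)\quad(0\le t\le T),$$
$$\mu_t(x)=q_t/r_t\quad(1\le t\le T),\qquad\mu_0(x)=1-\sum_{t=1}^T\mu_t(x).$$
We have $\|p_t\|\le\frac32r_t$ and $\|\nabla\mu_t\|\le1/r_t$ for all $t\ge0$. The $\mu_t$ are the barycentric coordinates on $\operatorname{conv}\{p_0,\dots,p_T\}$.

Let $\psi(s)=s$ for $s\ge0$ and $\psi(s)=\exp(s)-1$ for $s<0$. For $j\ge2$, define
$$f_j(x)=\sqrt{1+w^2}+\sum_{t=0}^TY^t_j\,\tau_t\,\psi\big(\mu_t(x)/\tau_t\big).$$
The function $\psi$ is convex, and its derivative is $1$-Lipschitz with values in $(0,1]$. Also $\psi(s)\ge s^+-1$, where $s^+=\max\{s,0\}$. Each of $Y_j^t\tau_t$, $Y_j^t/r_t$ and $Y_j^t/(\tau_tr_t^2)$ is at most $2^{-t-1}$. Hence $f_j$ is convex, has a $2$-Lipschitz gradient, and satisfies
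$$\|\nabla f_j(x)\|\le2,\qquad f_j(x)\ge\sum_tY^t_j\,\mu_t(x)^+\ge0. \tag{10}$$

Finally, let $\ell_t(x)=-p_{t+1}^\top x-Rr_t^2/2$ for $0\le t<T$, and define
$$f_1(x)=\tfrac12\|x\|^2+\min_{\hat x}\Big\{\max_{t}\ell_t(\hat x)+24R\|\hat x-x\|^2\Big\}.$$
The second term is a Moreau envelope. Thus $f_1$ is $1$-strongly convex and has a $(1+48R)$-Lipschitz gradient. Put $J(x)=x-\nabla f_1(x)$. Then $J(x)=48R(\hat x-x)$, where the minimizer $\hat x$ is characterized by
$$48R(\hat x-x)\in\operatorname{conv}\{p_{t+1}:\ \ell_t\text{ is maximal at }\hat x\}. \tag{11}$$

**Lemma 7.** *Let $0\le k<T$.*

*(a) If $\|x-p_k\|\le2$, then $J(x)=p_{k+1}$.*

*(b) If $\|x\|\le4r_k$, then $J(x)\in\operatorname{conv}\{p_1,\dots,p_{k+1}\}$.*

*Proof.* (a) By (11), it suffices to show that $\ell_k$ is maximal at $\hat x=x+p_{k+1}/(48R)$. Note that $\|\hat x-p_k\|\le2+r_k/32\le r_k/16$. Direct computation gives
$$\ell_k(p_k)=\tfrac12Rr_k^2-1,\qquad\ell_t(p_k)\le Rr_tr_k-\tfrac12Rr_t^2-1 .$$
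For $t\ne k$ and $\bar r=\max\{r_t,r_k\}$, it follows that
$$\ell_k(\hat x)-\ell_t(\hat x)\ge\tfrac R2(r_k-r_t)^2-\|p_{k+1}-p_{t+1}\|\,\tfrac{r_k}{16}\ge\big(\tfrac9{32}-\tfrac3{16}\big)R\bar r^2>0 .$$

(b) Let $t$ be the largest index such that $\ell_t$ is maximal at the minimizer $\hat x$, and suppose that $t>k$. By (11), $\|\hat x\|\le4r_k+r_t/32\le r_t/8$. Then
$$\ell_t(\hat x)-\ell_0(\hat x)\le\tfrac38Rr_t^2-\tfrac12R(r_t^2-r_0^2)<0,$$
which is a contradiction. ∎

**Lemma 8.** *Let $1\le k\le T$, and let $z$ satisfy $|q_t|\le4(t+1)$ for all $t\ge k$. Let $p\in\operatorname{conv}\{p_1,\dots,p_k\}$ and $\alpha\in[0,\delta]\cup\{1\}$. If $x=(1-\alpha)z+\alpha p$ covers $p_k$, then $\alpha=1$ and $x=p_k$.*

*Proof.* Let $\lambda_2=1$ and $\lambda_j=1/Y^k_j\le1$ for $j\ge3$. Put
$$\Phi=\sum_{j\ge2}\lambda_jf_j,\qquad V_t=\sum_{j\ge2}\lambda_jY^t_j .$$
Then $V_k=Qu^k_2+m-2\le r_0$ and $\Phi(p_k)\le V_k+2m$.

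For $t<k$, either $u^t_2>u^k_2$, or these entries are equal and $u^t_j>u^k_j$ for some $j\ge3$. In both cases $V_t\ge V_k+Q-m$.

If $\alpha=1$, then $\Phi(x)-\Phi(p_k)=\sum_{t<k}\mu_t(x)(V_t-V_k)$. This is positive unless $x=p_k$.

Let $\alpha\le\delta$. We have $\sum_{t\ge k}|\mu_t(z)|\le\sum_{t\ge1}4(t+1)/r_t\le1/r_0$. Therefore
$$\sum_{t\le k}\mu_t(x)\ge1-\frac1{r_0},\qquad\sum_{t<k}\mu_t(x)\ge(1-\delta)\Big(1-\frac1{r_0}\Big)\ge\frac{1-\delta}2 .$$
By (10),
$$\Phi(x)\ge V_k\Big(1-\frac1{r_0}\Big)+(Q-m)\frac{1-\delta}2\ge V_k+2m+1>\Phi(p_k).$$
Thus $x$ does not cover $p_k$. ∎

**Theorem 3.** *Let $m\ge3$, and let the subsets $I$ be examined in a fixed order that begins with a singleton. There are $L_0,\underline c>0$, depending only on $m$ and $\delta$, with the following property. For $M\ge0$, $L\ge L_0/\alpha_0$ and $\Delta/\varepsilon\ge\underline c^{-2}$, some instance satisfying Assumption 1, with convex objectives, a bounded box and one starting point, has*
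$$K_\varepsilon\ge A_{m-1}\big(\lfloor\underline c\sqrt{\Delta/\varepsilon}\rfloor\big).$$

*Proof.* Take $X^0=\{p_0\}$. Let $S_{-1}=\emptyset$, and for $k\ge0$ let
$$S_k=\{x:\ \|x\|\le3r_k,\ \ |q_t|\le4(k+1)\text{ for all }t>k\}.$$
Then $S_{k-1}\cup\{p_k\}\subseteq S_k$. We show by induction that $p_k\in X^k$ and $H^k\subseteq S_{k-1}\cup\{p_k\}$ for $0\le k\le T$. This is clear for $k=0$. Assume it for some $k<T$.

Call a step *short* if it is a refinement step, or an exploration step with $I\ne\{1\}$. By (2) and (10), short steps have length at most $2$.

Suppose that a point of $S_{k-1}$ is processed. The refined point $z$, and the points reached from $z$ by short steps, have norm at most $4r_{k-1}$ and satisfy $|q_t|\le4(k+1)$ for $t\ge k$. The step with $I=\{1\}$ gives $(1-\alpha)z+\alpha J(z)$, where $J(z)\in\operatorname{conv}\{p_1,\dots,p_k\}$ by Lemma 7(b). All these points lie in $S_k$. By Lemma 8, neither they nor the points of $S_{k-1}$ dominate $p_k$.

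Hence $p_k$ is processed. Its refined point, and the points reached from there by short steps, lie in $S_k$. The subset $\{1\}$ is examined first, and its first trial point is $p_{k+1}$ by Lemma 7(a). By Lemma 8 with $\alpha=0$, no point of $S_k$ covers $p_{k+1}$. Thus $p_{k+1}$ is accepted, and it belongs to $X^{k+1}$ by Lemma 1(d). This completes the induction.

Let $k<T$. The gradient $\nabla f_1(p_k)=p_k-p_{k+1}$ has $w$-component $0$ and a $y$-component of absolute value at least $1$. The other gradients at $p_k$ have $y$-component $0$ and $w$-component $1/\sqrt2$. By (2),
$$\theta(p_k)\le-\tfrac12\min_{\lambda\in[0,1]}\big\{\lambda^2+\tfrac12(1-\lambda)^2\big\}=-\tfrac16 .$$

By strong convexity, the initial gap of $f_1$ is at most $\frac12\|p_0-p_1\|^2\le5R^4N^2$. The other gaps are at most $QN+\sqrt2$. Since $T\ge A_{m-1}(N)$, Remark 1 gives the result with $N=\lfloor\underline c\sqrt{\Delta/\varepsilon}\rfloor$ and $\underline c=1/(8R^2)$. ∎

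## 6 Safeguarded Exploration Steps

Both examples use long exploration steps that increase the very objective from which the direction was computed. A natural safeguard is to add to the exploration test the Armijo condition
$$f_j(z+\alpha v^I(z))\le f_j(z)+\gamma\alpha\max_{i\in I}\nabla f_i(z)^\top v^I(z)\qquad\text{for all }j\in I. \tag{12}$$
This is not enough, even for the monotone method with one variable and small derivatives.

**Proposition 1.** *There are $L_0,B_0,\underline c>0$, depending only on $\gamma$, with the following property. Let $m\ge3$, $M=0$, $L\ge L_0/\alpha_0$ and $\Delta/\varepsilon\ge1/\underline c$. Some instance satisfying Assumption 1, with $n=1$, one starting point and $|f_j'|\le B_0\sqrt\varepsilon$, has*
$$K_\varepsilon\ge A_{m-1}\big(\lfloor\underline c\,\Delta/\varepsilon\rfloor\big),$$
*whether or not (12) is imposed.*

*Proof.* For $e\in\{-1,0,2\}$, fix a smooth function $\phi_e$ on $[0,2]$ with
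$$\phi_e(0)=0,\qquad\phi_e(1)=-\gamma,\qquad\phi_e(2)=2\gamma e,$$
$$\phi_e'(0)=\phi_e'(2)=\phi_{-1}'(1)=-1,\qquad\phi_0'(1)=\phi_2'(1)=0 .$$
We also require that $\phi_e'>-1$ off the integers, that $\phi_{-1}'<0$, and that $\phi_e>-2\gamma$ on $[0,2)$. Such functions exist because $\gamma<1$. On $(0,1)$, and also on $(1,2)$ when $e=-1$, take a derivative with values in $(-1,0)$ and mean $-\gamma$. On $(1,2)$ with $e\ge0$, take a derivative that is first positive and then negative.

Take the sequence of Lemma 4(c) with $d=m$. For $k<T$ and $x\in[2k,2k+2]$, set
$$f_j(x)=2\gamma u^k_j+\phi_e(x-2k),\qquad e=u^{k+1}_j-u^k_j .$$
Outside $[0,2T]$, let $f_j'(x)=-\exp(-\operatorname{dist}(x,[0,2T]))$. Then $f_j\ge-3$, and $f_j'$ is bounded and Lipschitz with constants that depend only on $\gamma$.

By (2), $v^I\le1$ everywhere. At every point some derivative lies in $[-1,0)$. Hence $\theta\ge-\frac12$, with equality exactly at $0,2,\dots,2T$.

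No $x<2k$ covers $2k$ when $k\le T$. Indeed, if $x\in[2t,2t+2)$ with $t<k$, some $j$ satisfies $u^k_j\le u^t_j-1$, and then $f_j(x)>2\gamma(u_j^t-1)\ge f_j(2k)$. If $x<0$, use $F(x)>F(0)$.

Let $X^0=\{0\}$ and $\sigma_k\le\frac14$. We claim that, for $k\le T$, we have $2k\in X^k\subset(-\infty,2k]$, and that $X^k$ covers $2t+1$ for every $0\le t<k$. This is clear for $k=0$. Assume it for some $k<T$.

Since $F(2t+1)<F(2t)$, the points $2t$ with $0\le t<k$ are absent from $X^k$. Hence $2k$ is processed first, and the unit refinement step to $2k+1$ is accepted. At $2k+1$ only one objective has a nonzero derivative. The corresponding unit step reaches $2k+2$ and satisfies (12). All other points generated in this iteration are smaller than $2k+2$. Thus $2k+2$ is accepted and belongs to $X^{k+1}$, which proves the claim.

The initial gap is at most $2N+3$, and $T\ge A_{m-1}(N)-N\ge A_{m-1}(N-1)$. The scaling of Remark 1 preserves (12) and multiplies derivatives by $2\sqrt\varepsilon$. Taking $N=\lfloor\underline c\,\Delta/\varepsilon\rfloor+1$ with $\underline c$ small enough completes the proof. ∎

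An effective safeguard limits the accumulated increase of the objectives. Let $\zeta_j=\max_{x\in X^0}f_j(x)$, and let $\{\rho_k\}$ be positive and nondecreasing. At iteration $k$, add to the exploration test the condition
$$F(z+\alpha v^I(z))<\zeta+\rho_k\mathbf 1. \tag{13}$$
The argument below is a discrete form of the hypervolume count of [4, 13].

**Proposition 2.** *Let Assumption 1 hold and impose (13). The algorithm is well defined, and every integer $K$ with $0\le K\le K_\varepsilon$ satisfies*
$$K<(M+1)\Big[1+m\Big(1+\frac\Delta\eta\Big)\Big(1+\frac{\Delta+\rho_K}\eta\Big)^{m-1}\Big].$$
*In particular, if $\rho_k=\rho\log(k+2)$ with $\rho>0$ and all other data are fixed, then $K_\varepsilon=O\big(\varepsilon^{-m}\log^{m-1}(1/\varepsilon)\big)$, uniformly over the instances satisfying Assumption 1.*

*Proof.* A point produced by a refinement search covers its benchmark. By induction, every point generated up to iteration $k$ therefore satisfies $F<\zeta+\rho_k\mathbf 1$. Hence (13) holds for all small $\alpha$. The original exploration test also holds for all small $\alpha>0$, because $z$ is nondominated in the finite set $\hat X^k$ and $v^I(z)$ decreases the objectives in $I$. The line searches thus terminate, and Lemmas 1 and 3 remain valid.

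Apply Lemma 3 with $T=\lfloor K/(M+1)\rfloor$. The vectors $u^1,\dots,u^T$ are distinct. Each has an entry at most $\Delta/\eta$, and all their entries are at most $(\Delta+\rho_K)/\eta$. Counting such vectors gives the inequality. For the logarithmic ceiling it reads $K=O(\varepsilon^{-m}\log^{m-1}(K+2))$, which implies the last claim. ∎

**Remark 3.** The logarithmic ceiling requires no knowledge of $L$ or $\Delta$ and no additional evaluations per trial point. Since it tends to infinity, it excludes no feasible point permanently.

## 7 Conclusions

Under the assumptions of the single-point theory, the worst-case complexity of Front Descent with $m$ objectives lies at level $m+1$ of the Ackermann hierarchy. The level does not depend on the nonmonotone memory, because the growth is caused by the exploration steps. Neither convexity nor an Armijo test on these steps prevents it, while a slowly rising ceiling does.

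Several questions remain open. For convex objectives, we have only located the level between $m-1$ and $m+1$, and we have not treated convexity in combination with (12). Our lower bounds require $\alpha_0L$ to exceed a constant. They also concern the algorithm as analyzed in [15], without the crowding-distance heuristic used in its implementation. Finally, it would be interesting to know whether the list-based methods of [3, 4, 14] behave in the same way when no upper bound on the objectives is given.

## Appendix A: Proofs of the Combinatorial Lemmas

*Proof of Lemma 2.* We use the decomposition of [6, Section 3]. A *slab* of dimension $d$ is a subset of $\mathbb N^m$ obtained by fixing $m-d$ coordinates. We maintain a family of slabs, with repetitions allowed, whose union contains all terms not yet read. Initially the family is $\{\mathbb N^m\}$.

On reading $u^t$, choose a slab of the family that contains it, say of dimension $d$. Every later term in this slab is smaller than $u^t$ in one of the free coordinates. We may therefore replace the slab by at most $m\|u^t\|_\infty$ slabs of dimension $d-1$, or by none if $d=0$.

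Let $\nu^t\in\mathbb N^m$ list the numbers of slabs of dimensions $m-1,\dots,0$ after $u^t$ has been read. The sequence $\nu^0,\dots,\nu^T$ is strictly lexicographically decreasing. The entries of $\nu^t$ are at most $\frac s2\sum_{i\le t}2^{si}$, and hence smaller than $s_t:=s2^{st}$.

For integers $x\ge s$, define $U_0(x)=2^sx$ and $U_d(x)=U_{d-1}^{(x)}(x)$. These functions are increasing and satisfy $U_d(x)\ge x$. We claim that, if $\nu^t,\dots,\nu^{t'-1}$ agree in their first $m-d$ entries, then $s_{t'}\le U_d(s_t)$. For $d=0$ this holds because $t'=t+1$. For $d\ge1$, the next entry is nonincreasing and takes at most $s_t$ values. The claim follows by applying the case $d-1$ to each block on which that entry is constant. In particular, $s_{T+1}\le U_m(s)$.

For $x\ge s\ge5$, we have $U_1(x)=2^{sx}x\le2^{x^2+x}\le A_2^{(2)}(x)$. If $U_d\le A_{d+1}^{(2)}$ on this range, then
$$U_{d+1}(x)\le A_{d+1}^{(2x)}(x)\le A_{d+1}^{(3x)}(1)=A_{d+2}(3x)\le A_{d+2}^{(2)}(x),$$
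where we used $3x\le2^x\le A_{d+2}(x)$. By induction, $U_m(s)\le A_{m+1}(3s)$ for $m\ge2$. ∎

*Proof of Lemma 4.* For (a) and (b) we follow [6, Section 6]. Let $\beta(t)=t$ in case (a) and $\beta(t)=2^t$ in case (b). Obtain $u^{t+1}$ from $u^t\ne0$ by decreasing its last nonzero entry by one and setting the next entry, if there is one, to $\beta(t+1)$. Stop at $u^T=0$. The sequence is strictly lexicographically decreasing and satisfies the stated bounds on its entries.

Suppose that the last nonzero entry of $u^t$ is the $i$-th. Let $\pi_i(t)$ be the first time after $t$ at which all entries beyond the $i$-th vanish. Then
$$\pi_d(t)=t+1,\qquad\pi_i(t)=\pi_{i+1}^{(\beta(t+1))}(t+1),\qquad T=\pi_1^{(N)}(0).$$
We have $\pi_{d-1}(t)\ge A_1(t+1)$ in case (a), and $\pi_{d-1}(t)\ge A_2(t+1)$ in case (b). If $\pi_{i+1}(t)\ge A_r(t+1)$ for all $t$, then $\pi_i(t)\ge A_r^{(t+1)}(1)=A_{r+1}(t+1)$. Hence $T\ge A_{d-1}^{(N)}(1)=A_d(N)$ in case (a), and $T\ge A_d^{(N)}(1)=A_{d+1}(N)$ in case (b).

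For (c) we use repeated transfers between counters, as in the Petri nets of [16]. We show by induction on $d$ that there is a bad sequence with steps of the required form that ends at a vector with a single nonzero entry, of size at least $A_{d-1}(N)$. For $d=2$, take $(N,0),(N-1,2),\dots,(0,2N)$.

In dimension $d+1$, perform $N$ rounds. Each round begins by subtracting $1$ from the first entry and adding $2$ to the only nonzero entry among the others, or to any of them in the first round. It then runs the $d$-dimensional construction on those entries, after a permutation of coordinates.

The first entry decreases from one round to the next, and each round is bad, so the whole sequence is bad. The final nonzero entry is at least $A_{d-1}^{(N)}(1)=A_d(N)$, which completes the induction. Every step raises the sum of the entries by exactly one, and the bound on $T$ follows. ∎
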